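\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}

\newtheorem{rem}{Remark}

\title{Lagrangian-based methods in convex optimization: short proofs of the $O(1/K^2)$ ergodic convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xia and Li derived $O(1/K^2)$ ergodic convergence rates for several Lagrangian-based methods from a theorem on a generalized prediction-correction framework, checking its hypotheses method by method. We give shorter, self-contained proofs of the theorem and of the rates. The theorem follows from expanding one square. The rates follow from one subgradient estimate shared by all the methods, with none of the matrices of the framework. For two blocks, multiplying the residual and the primal increment by the penalty parameter removes that parameter from the only difficult term. The bound $(1+\sqrt5)/2$ on the dual step size and the bound $3/4$ on the indefinite proximal term then each come from one completed square. All parameter ranges are retained, and several restrictions on the penalty parameters turn out to be unnecessary.
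\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LAGRANGIAN-BASED METHODS}{SHORT PROOFS OF ERGODIC RATES}

\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} alternates a primal minimization with a multiplier update in order to solve
\begin{equation}\label{P1}\tag{P1}
\min\{f(x):~Ax=b\}.
\end{equation}
Here $f$ is a closed proper convex function on $\mathbb{R}^n$, $A\in\mathbb{R}^{l\times n}$ and $b\in\mathbb{R}^l$. When the variable splits into two blocks,
\begin{equation}\label{P2}\tag{P2}
\min\{f(x)=f_1(x_1)+f_2(x_2):~Ax=A_1x_1+A_2x_2=b\},
\end{equation}
the alternating direction method of multipliers (ADMM) \cite{GM,GlM} minimizes over one block at a time. Both methods have linearized versions, obtained by adding a proximal term. For the problem with $m\ge2$ closed proper convex blocks,
\begin{equation}\label{P3}\tag{P3}
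\min\Big\{f(x)=\sum_{i=1}^mf_i(x_i):~Ax=\sum_{i=1}^mA_ix_i=b\Big\},
\end{equation}
He, Tao and Yuan \cite{HTY12,HTY17} follow each sweep over the blocks with a back substitution.

Our aim is to simplify the proofs of the accelerated ergodic rates of these methods.

With a fixed penalty parameter, $O(1/K)$ ergodic rates can be read off from the prediction-correction framework that goes back to He and Yuan \cite{HY}; see \cite{BR} for a recent variant. He, Ma and Yuan \cite{HMYa,HMYb} showed that the proximal terms may be indefinite and found the thresholds $(2+\gamma)/4$ and $3/4$ that appear below. Varying parameters give the rate $O(1/K^2)$. This was shown by Chambolle and Pock \cite{CP11,CP16} and Xu \cite{Xu} under strong convexity, and by Tian and Yuan \cite{TY} under a Lipschitz gradient. Tang and Toh \cite{TT} allow the penalty parameter of ADMM to change adaptively. Sabach and Teboulle \cite{ST}, and recently Zhang, Song, Pang and Yang \cite{ZSPY}, unify Lagrangian-based methods through a condition on the primal step stated in positive semidefinite metrics.

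The work closest to ours is that of Zhang, Xia and Li \cite{ZXL}. Their main theorem \cite[Theorem 2.3]{ZXL}, restated in the sequel \cite{ZXL2}, gives a weighted ergodic rate for a framework with iteration-dependent matrices. From it they obtain $O(1/K^2)$ rates for ALM and ADMM with indefinite proximal terms, for ADMM with dual step size up to $(1+\sqrt5)/2$, and for the multi-block method \cite[Theorems 3.1--3.5]{ZXL}. Most of the work lies in these applications. For each method, a prediction inequality is adapted from an earlier paper, four block matrices are formed, and the varying penalty parameter is carried through a chain of estimates.

{\bf Contributions.}
We prove the main theorem of \cite{ZXL} in full generality by one expansion, which replaces the two identities of \cite[Lemma 2.2]{ZXL}. That saving is modest, but the expansion shows that the auxiliary matrices of the framework cancel, so there is no need to form them. The larger saving is in the rates, where we use three observations.
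\begin{enumerate}
\item One subgradient estimate (Lemma \ref{Lsweep}) replaces the four prediction inequalities and all their block matrices.
\item One quadratic inequality (Lemma \ref{Lind}) handles both indefinite proximal terms. It is applied to errors for ALM and to increments for ADMM.
\item In scaled variables, the two-block remainder and the inequality that controls it are free of the penalty parameters (Lemma \ref{Ltwo}).
\end{enumerate}
The shorter proofs also assume less. In the strongly convex cases, the penalty parameters need not be monotone, a further cubic condition imposed on them in \cite[Theorem 3.3]{ZXL} is dropped, and the linearization may use a general matrix in place of a multiple of the identity.

Several ingredients are borrowed. Direct weighted telescoping of the Lagrangian gap is standard \cite{ST,Xu}. Comparing two consecutive optimality conditions is the classical route to the golden ratio \cite{Glo}. Splitting the indefinite matrix, and applying monotonicity to only half of a cross term, come from \cite{HMYa,HMYb} and are also used in \cite{ZXL}. It is well known that a \emph{constant} penalty parameter can be scaled out of ADMM; see \cite[Section 2.1]{GY}. Our energies are those of \cite{ZXL}, except that the term $\varTheta^k$ in Theorem \ref{Tladmm} carries the previous penalty parameter rather than the current one.

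{\bf Outline.}
Section 2 states the framework and proves the main theorem. Section 3 proves the rates for \eqref{P1}, \eqref{P2} and \eqref{P3} in turn. Section 4 concludes.

{\bf Notation.}
We write $\|x\|_D^2=x^TDx$ for any square matrix $D$, and $\|D\|$ for the spectral norm. The smallest eigenvalue of a symmetric $D$ is $\sigma_{\min}(D)$. A function $h$ is $\sigma$-strongly convex if
\begin{equation}\label{sc}
h(y)-h(x)-g^T(y-x)\ge\frac\sigma2\|y-x\|^2\quad\text{for all }x,y\text{ and }g\in\partial h(x).
\end{equation}
If $h$ is convex and has an $L$-Lipschitz gradient on the whole space, then \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{lip}
h(y)-h(x)-\nabla h(x)^T(y-x)\ge\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2\quad\text{for all }x,y.
\end{equation}

\section{The generalized prediction-correction framework and its ergodic convergence rate}
Throughout, we fix $x'\in\operatorname{dom}f$ with $Ax'=b$ and a multiplier $\lambda'\in\mathbb{R}^l$. Progress is measured by the convex function
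\[
\Delta(x):=f(x)-f(x')-(\lambda')^T(Ax-b).
\]

\subsection{Zhang, Xia and Li's framework}
Let $u=(x,\lambda)$ and $F(u)=(-A^T\lambda,\,Ax-b)$. Let $v$ and $z$ be fixed functions of $u$. In \cite{ZXL}, $v$ is $(x,\lambda)$, $(x_2,\lambda)$ or $(A_2x_2,\dots,A_mx_m,\lambda)$, and $z$ is, for example, $x$, $x_i$ or $\nabla f_i(x_i)$; the choice does not matter here. Their values at $u'=(x',\lambda')$ are $v'$ and $z'$, and the value of $v$ at $\widetilde u^k=(\widetilde x^k,\widetilde\lambda^k)$ is $\widetilde v^k$.

\begin{framed}
\noindent{\bf[Prediction step.]} From $v^k$, produce $\widetilde u^k$ and $z^k$ satisfying, for all $u$,
\begin{equation}\label{GPS}\tag{GPS}
\begin{aligned}
&f(x)-f(\widetilde x^k)+(u-\widetilde u^k)^TF(\widetilde u^k)\\
&\qquad\ge(v-\widetilde v^k)^TQ^k(v^k-\widetilde v^k)+\frac\sigma2\|z^k-z\|_R^2.
\end{aligned}
\end{equation}
{\bf[Correction step.]} Set
\begin{equation}\label{GCS}\tag{GCS}
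v^{k+1}=v^k-M^k(v^k-\widetilde v^k).
\end{equation}
\end{framed}

\begin{framed}
\noindent{\bf[Convergence conditions.]} There are symmetric matrices $H^k$ with
\begin{gather}
Q^k=H^kM^k,\label{CC1}\tag{CC1}\\
G^k:=(Q^k)^T+Q^k-(M^k)^TH^kM^k,\label{CC2}\tag{CC2}
\end{gather}
and there are $r^k>0$, $H_0^k\succeq0$ and $\varTheta^k\ge0$ such that the numbers $E^k:=\|v^k-v'\|^2_{H_0^k}+\varTheta^k$ satisfy
\begin{equation}\label{CC3}\tag{CC3}
\begin{aligned}
r^k\big(&\|v^{k+1}-v'\|_{H^k}^2-\|v^k-v'\|_{H^k}^2\\
&+\|v^k-\widetilde v^k\|_{G^k}^2+\sigma\|z^k-z'\|_R^2\big)\ge E^{k+1}-E^k.
\end{aligned}
\end{equation}
\end{framed}

The further assumptions $\sigma\ge0$, $R\succeq0$ and $(Q^k)^T+Q^k\succeq0$ made in \cite{ZXL} are not needed for the theorem.

\subsection{The ergodic convergence rate}
The following is \cite[Theorem 2.3]{ZXL}, with its constant made explicit.

\begin{theorem}\label{main}
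Let \eqref{GPS}, \eqref{GCS} and \eqref{CC1}--\eqref{CC3} hold for all $k\ge0$. Then, for all $K\ge0$,
\begin{equation}\label{rate}
\Delta(\widetilde X^K)\le\frac{E^0}{2\sum_{k=0}^Kr^k},
\qquad\text{where}\quad
\widetilde X^K:=\frac{\sum_{k=0}^Kr^k\widetilde x^k}{\sum_{k=0}^Kr^k}.
\end{equation}
If the weights grow linearly, that is, $r^k\ge ck$ for some $c>0$, the bound is $O(1/K^2)$.
\end{theorem}

\begin{proof}
Put $p=v^k-v'$ and $d=v^k-\widetilde v^k$, so that $v^{k+1}-v'=p-M^kd$ and $v'-\widetilde v^k=d-p$. Expanding the first square and using \eqref{CC1}--\eqref{CC2} gives
\[
\|p-M^kd\|_{H^k}^2-\|p\|_{H^k}^2+\|d\|_{G^k}^2=2(d-p)^TQ^kd.
\]
So the left side of \eqref{CC3} is $2r^k$ times the right side of \eqref{GPS} at $u=u'$. Since $Ax'=b$, the left side of \eqref{GPS} at $u'$ is $-\Delta(\widetilde x^k)$. Hence
\begin{equation}\label{descent}
2r^k\Delta(\widetilde x^k)\le E^k-E^{k+1},\qquad E^k\ge0\qquad(k\ge0).
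\end{equation}
Summing over $0\le k\le K$ and using the convexity of $\Delta$ gives \eqref{rate}.
\end{proof}

\begin{rem}
The symmetry of $H^k$ is used tacitly in the proof of \cite[Lemma 2.2]{ZXL}, and it cannot be omitted. Take $n=l=1$, $f=0$, $A=1$, $b=0$ and $v=u$, so that $F(u)=Su$ with $S$ skew-symmetric. Let $\widetilde v^k=v^{k+1}=2v^k$, $M^k=I$ and $Q^k=H^k=-2S$. All the other conditions hold with $\sigma=0$, $r^k=1$ and $E^k=0$, yet $\Delta(\widetilde X^K)\to\infty$ for $x^0=1$ and $\lambda'=-1$.
\end{rem}

\section{$O(1/K^2)$ ergodic convergence rates}
The passage from \eqref{descent} to \eqref{rate} is valid for any sequence $E^k$. We therefore prove \eqref{descent} directly for each method. All of them perform the following two steps, with $m=1$ for \eqref{P1} and $m=2$ for \eqref{P2}. Here $\beta_k>0$, $\gamma>0$, $D^k$ is symmetric, and $y_j^k\in\mathbb{R}^l$ is the current estimate of $A_jx_j$. As in \cite{ZXL}, the subproblems are assumed to have solutions.

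\begin{framed}
\noindent{\bf[Prediction step.]} For $i=1,\dots,m$ in turn, let $\widetilde x_i^k$ minimize
\begin{equation}\label{sweep}
f_i(x_i)-(\lambda^k)^TA_ix_i+\frac{\beta_k}2\Big\|\sum_{j<i}A_j\widetilde x_j^k+A_ix_i+\sum_{j>i}y_j^k-b\Big\|^2,
\end{equation}
with the term $\frac12\|x_m-x_m^k\|_{D^k}^2$ added when $i=m$.

\noindent{\bf[Multiplier step.]} With $e^k:=A\widetilde x^k-b$ and $s^k:=\beta_ke^k$, set
\begin{equation}\label{dual}
\lambda^{k+1}=\lambda^k-\gamma s^k.
\end{equation}
\end{framed}

Write $B=A_m$. The optimality condition of the last subproblem is
\begin{equation}\label{g}
g^k:=B^T(\lambda^k-s^k)-D^k(\widetilde x_m^k-x_m^k)\in\partial f_m(\widetilde x_m^k).
\end{equation}
Suppressing the index $k$ in $a_i$ and $\delta_j$, we put
\begin{gather*}
a_i:=A_i(\widetilde x_i^k-x_i'),\qquad
\delta_j:=A_j\widetilde x_j^k-y_j^k,\qquad
\Lambda^k:=\tfrac1\gamma\|\lambda^k-\lambda'\|^2,\\
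\rho^k:=f_m(x_m')-f_m(\widetilde x_m^k)-(g^k)^T(x_m'-\widetilde x_m^k)\ge0.
\end{gather*}

\begin{lemma}\label{Lsweep}
The steps \eqref{sweep}--\eqref{dual} satisfy
\begin{equation}\label{basic}
\begin{aligned}
2\beta_k\big(\Delta(\widetilde x^k)+\rho^k\big)\le{}&\Lambda^k-\Lambda^{k+1}-(2-\gamma)\|s^k\|^2\\
&+2\beta_k^2\sum_{i<j}a_i^T\delta_j-2\beta_k(\widetilde x_m^k-x_m')^TD^k(\widetilde x_m^k-x_m^k).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
At $x_i=\widetilde x_i^k$, the vector inside the norm in \eqref{sweep} is $e^k-\sum_{j>i}\delta_j$. The subgradient inequality for $i<m$ and the definition of $\rho^k$ therefore give
\begin{align*}
f_i(\widetilde x_i^k)-f_i(x_i')&\le a_i^T(\lambda^k-s^k)+\beta_k\sum_{j>i}a_i^T\delta_j\qquad(i<m),\\
f_m(\widetilde x_m^k)-f_m(x_m')+\rho^k&=a_m^T(\lambda^k-s^k)-(\widetilde x_m^k-x_m')^TD^k(\widetilde x_m^k-x_m^k).
\end{align*}
Add these, note that $\sum_ia_i=e^k$, subtract $(\lambda')^Te^k$ and multiply by $2\beta_k$. The result is \eqref{basic}, because \eqref{dual} gives
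\[
2(\lambda^k-\lambda'-s^k)^Ts^k=\Lambda^k-\Lambda^{k+1}-(2-\gamma)\|s^k\|^2.
\]
\end{proof}

The methods for \eqref{P1} and \eqref{P2} take $x^{k+1}=\widetilde x^k$, and for them we write $\xi^k:=x_m^k-x_m'$. Their strongly convex cases share one setting.

\begin{framed}
\noindent{\bf[Strongly convex setting.]} The function $f_m$ is $\sigma$-strongly convex with $\sigma>0$. For some $\tau\in[\frac12,1]$ and some symmetric $P\succeq\tau B^TB$,
\begin{equation}\label{SC}\tag{SC}
D^k=\beta_kT,\quad T:=P-B^TB,\qquad(\beta_{k+1}^2-\beta_k^2)\|P\|\le\sigma\beta_k.
\end{equation}
\end{framed}

The choice $P=B^TB$ gives $D^k=0$. The choice $P=\tau rI$ with $r>\|B\|^2$ gives the linearized methods of \cite{ZXL}. The sequence $\beta_k=c(k+1)$ is admissible whenever $c>0$ and $3c\|P\|\le\sigma$, since $\beta_{k+1}^2-\beta_k^2\le3c\beta_k$. With this sequence and $r^k=\beta_k$, the bound \eqref{rate} is $O(1/K^2)$.

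Strong convexity and the growth condition on $\beta_k$ will be used only through
\begin{equation}\label{absorb}
\beta_k^2\|\xi^{k+1}\|_S^2+2\beta_k\rho^k\ge\beta_{k+1}^2\|\xi^{k+1}\|_S^2\qquad(0\preceq S\preceq P).
\end{equation}
This is clear if $\beta_{k+1}\le\beta_k$. Otherwise, \eqref{SC} and \eqref{sc} give
\[
(\beta_{k+1}^2-\beta_k^2)\|\xi^{k+1}\|_S^2\le\sigma\beta_k\|\xi^{k+1}\|^2\le2\beta_k\rho^k.
\]

The matrix $T$ may be indefinite. The next lemma trades it for a positive semidefinite matrix $N$, which also occurs in \cite{DY,ZXL}.

\begin{lemma}\label{Lind}
Let $\tau$, $P$ and $T$ be as above, and put $N:=P-(2\tau-1)B^TB$. Then $0\preceq N\preceq P$, and for all vectors $\eta,\zeta$,
\[
2\eta^TT(\eta-\zeta)\ge\|\eta\|_N^2-\|\zeta\|_N^2-4(1-\tau)\|B\eta\|^2.
\]
\end{lemma}

\begin{proof}
With $C:=P-\tau B^TB\succeq0$, we have $T=C-(1-\tau)B^TB$ and $N=C+(1-\tau)B^TB\succeq0$. Also $N\preceq P$, as $\tau\ge\frac12$. The left side of the inequality minus its right side equals $\|\eta-\zeta\|_C^2+(1-\tau)\|B(\eta+\zeta)\|^2\ge0$.
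\end{proof}

\subsection{Algorithms for solving \eqref{P1}}
For $m=1$, the steps \eqref{sweep}--\eqref{dual} form the proximal ALM. The sum in \eqref{basic} is empty, $B=A$, and $s^k=\beta_kB\xi^{k+1}$.

\begin{theorem}\label{Talm0}
Let $\gamma\in(0,2]$ and $D^k=D_0/\beta_k$ with $D_0\succeq0$. For any positive sequence $\{\beta_k\}$, the proximal ALM satisfies \eqref{descent}, hence \eqref{rate}, with $r^k=\beta_k$ and $E^k=\Lambda^k+\|\xi^k\|_{D_0}^2$.
\end{theorem}

\begin{proof}
In \eqref{basic}, we have $\rho^k\ge0$ and $2-\gamma\ge0$, and the last term is $-2(\xi^{k+1})^TD_0(\xi^{k+1}-\xi^k)\le\|\xi^k\|_{D_0}^2-\|\xi^{k+1}\|_{D_0}^2$.
\end{proof}

\begin{theorem}\label{Talm}
In the setting \eqref{SC}, let $\gamma\in(0,2]$ and $\tau\in[\frac{2+\gamma}4,1]$. The proximal ALM satisfies \eqref{descent}, hence \eqref{rate}, with $r^k=\beta_k$ and $E^k=\Lambda^k+\beta_k^2\|\xi^k\|_N^2$.
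\end{theorem}

\begin{proof}
Lemma \ref{Lind} with $(\eta,\zeta)=(\beta_k\xi^{k+1},\beta_k\xi^k)$ bounds the last term of \eqref{basic} and gives
\[
2\beta_k\Delta(\widetilde x^k)\le E^k-\big(\Lambda^{k+1}+\beta_k^2\|\xi^{k+1}\|_N^2+2\beta_k\rho^k\big)-(4\tau-2-\gamma)\|s^k\|^2.
\]
The large bracket is at least $E^{k+1}$ by \eqref{absorb}, and $4\tau-2-\gamma\ge0$.
\end{proof}

\subsection{Algorithms for solving \eqref{P2}}
Now $m=2$ and $y_2^k=Bx_2^k$. We scale the primal increment in the same way as the residual, $w^k:=\beta_k(x_2^{k+1}-x_2^k)$, and define
\[
V^k:=\Lambda^k+\beta_k^2\|\xi^k\|_P^2,\qquad
q^k:=(2-\gamma)\|s^k\|^2-2(s^k)^TBw^k+\|w^k\|_P^2.
\]

\begin{lemma}\label{Ltwo}
In the setting \eqref{SC},
\begin{align}
2\beta_k\Delta(\widetilde x^k)&\le V^k-V^{k+1}-q^k&&(k\ge0),\label{two}\\
-(s^k)^TBw^k&\ge(w^k)^TT(w^k-w^{k-1})-(1-\gamma)(s^{k-1})^TBw^k&&(k\ge1).\label{mono}
\end{align}
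\end{lemma}

\begin{proof}
Since $a_1=e^k-B\xi^{k+1}$, $\beta_k\delta_2=Bw^k$ and $B^TB+T=P$, the second line of \eqref{basic} equals
\[
2(s^k)^TBw^k-2\beta_k(\xi^{k+1})^TPw^k
=2(s^k)^TBw^k-\|w^k\|_P^2+\beta_k^2\big(\|\xi^k\|_P^2-\|\xi^{k+1}\|_P^2\big).
\]
Now \eqref{absorb} with $S=P$ gives \eqref{two}. Next, \eqref{g} reads $g^k=B^T(\lambda^k-s^k)-Tw^k$, so by \eqref{dual},
\[
g^k-g^{k-1}=B^T\big((1-\gamma)s^{k-1}-s^k\big)-T(w^k-w^{k-1}).
\]
Monotonicity of $\partial f_2$ gives $(w^k)^T(g^k-g^{k-1})\ge0$, which is \eqref{mono}.
\end{proof}

Neither $q^k$ nor \eqref{mono} involves the penalty parameters, $\sigma$, or the point $(x',\lambda')$. It remains to find $\varTheta^k\ge0$ such that
\begin{equation}\label{theta}
q^k\ge\varTheta^{k+1}-\varTheta^k\qquad(k\ge1).
\end{equation}
We always set $\varTheta^0:=\max\{0,\varTheta^1-q^0\}$, a constant determined by the first iteration. Then \eqref{theta} also holds for $k=0$, whatever the starting point, and \eqref{two} yields \eqref{descent} with $r^k=\beta_k$ and $E^k=V^k+\varTheta^k$.

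\subsubsection{ADMM}
This is the case without a proximal term.

\begin{theorem}\label{Tadmm}
In the setting \eqref{SC}, let $P=B^TB$ and $\gamma\in(0,\frac{1+\sqrt5}2]$. Then \eqref{descent}, hence \eqref{rate}, holds with $r^k=\beta_k$ and $E^k=V^k+\varTheta^k$, where $\varTheta^k=(1-\gamma)^2\|s^{k-1}\|^2$ for $k\ge1$.
\end{theorem}

\begin{proof}
Inserting \eqref{mono} with $T=0$ into $q^k$ gives
\begin{align*}
q^k&\ge(2-\gamma)\|s^k\|^2-2(1-\gamma)(s^{k-1})^TBw^k+\|Bw^k\|^2\\
&=\varTheta^{k+1}-\varTheta^k+\|Bw^k-(1-\gamma)s^{k-1}\|^2+(1+\gamma-\gamma^2)\|s^k\|^2.
\end{align*}
Since $1+\gamma-\gamma^2\ge0$, this proves \eqref{theta}.
\end{proof}

\subsubsection{Linearized ADMM}
Here the dual step size is $1$ and the proximal term may be indefinite.

\begin{theorem}\label{Tladmm}
In the setting \eqref{SC}, let $\gamma=1$ and $\tau\in[\frac34,1]$. Then \eqref{descent}, hence \eqref{rate}, holds with $r^k=\beta_k$ and $E^k=V^k+\varTheta^k$, where $\varTheta^k=\frac12\|w^{k-1}\|_N^2$ for $k\ge1$.
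\end{theorem}

\begin{proof}
By \eqref{mono} and Lemma \ref{Lind} with $(\eta,\zeta)=(w^k,w^{k-1})$,
\[
-(s^k)^TBw^k\ge\varTheta^{k+1}-\varTheta^k-2(1-\tau)\|Bw^k\|^2.
\]
Apply this to half of the cross term in $q^k$, and use $P\succeq\tau B^TB$:
\begin{align*}
q^k&\ge\varTheta^{k+1}-\varTheta^k+\|s^k\|^2-(s^k)^TBw^k+(3\tau-2)\|Bw^k\|^2\\
&=\varTheta^{k+1}-\varTheta^k+\|s^k-\tfrac12Bw^k\|^2+3(\tau-\tfrac34)\|Bw^k\|^2.
\end{align*}
This proves \eqref{theta}.
\end{proof}

\begin{rem}
Theorems \ref{Talm0}, \ref{Talm}, \ref{Tadmm} and \ref{Tladmm} contain the rates given by Theorems 3.1, 3.2, 3.3 and 3.4 of \cite{ZXL}, respectively. In the last three of those results, the first condition on the penalty parameters is the inequality in \eqref{SC}. They also require $\beta_{k+1}\ge\beta_k$ and, for ADMM,
\[
\frac{\beta_k^3\|B\|^2}{\beta_k\|B\|^2+\sigma}\le\beta_{k-1}^2.
\]
Neither requirement was used above.
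\end{rem}

\subsection{Algorithms for solving \eqref{P3}}
Let $m\ge2$ and $D^k=0$. The multi-block method \cite{HTY12,HTY17,ZXL} completes \eqref{sweep}--\eqref{dual} by a back substitution. Written row by row, it is the following.

\begin{framed}
\noindent{\bf[Correction step.]} For $j=m,m-1,\dots,2$, determine $y_j^{k+1}$ from
\begin{equation}\label{back}
\sum_{i\ge j}(y_i^{k+1}-y_i^k)=\gamma\delta_j.
\end{equation}
\end{framed}

For $2\le j\le m$, put $U_j^k:=\sum_{i\ge j}(y_i^k-A_ix_i')$, so that \eqref{back} says $U_j^{k+1}=U_j^k+\gamma\delta_j$. Let $W^k:=\frac1\gamma\sum_{j=2}^m\|U_j^k\|^2$. As in \cite[Theorem 3.5]{ZXL}, the comparison point is now a saddle point.

\begin{theorem}\label{Tmulti}
Let $(x',\lambda')$ be a saddle point of $f(x)-\lambda^T(Ax-b)$, let $f_m$ have an $L$-Lipschitz gradient, and let $\gamma\in(0,1]$. Put $\mu:=\sigma_{\min}(BB^T)/L$ and suppose that
\begin{equation}\label{growth}
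\frac1{\beta_k^2}+\frac\mu{\beta_k}\ge\frac1{\beta_{k+1}^2}+\frac{(1-\gamma)\mu}{\beta_{k+1}}.
\end{equation}
Then the method \eqref{sweep}, \eqref{dual}, \eqref{back} satisfies \eqref{descent}, hence \eqref{rate}, with
\[
r^k=\frac1{\beta_k},\qquad E^k=W^k+\Big(\frac1{\beta_k^2}+\frac{(1-\gamma)\mu}{\beta_k}\Big)\Lambda^k.
\]
\end{theorem}

\begin{proof}
Let $\delta:=\sum_{j=2}^m\delta_j$. For each $j\ge2$, we have $\sum_{i<j}a_i=e^k-\sum_{i\ge j}\delta_i-U_j^k$. Hence, using $\gamma\le1$,
\[
2\sum_{i<j}a_i^T\delta_j
=2\delta^Te^k-\|\delta\|^2-\sum_{j=2}^m\big(\|\delta_j\|^2+2\delta_j^TU_j^k\big)
\le\|e^k\|^2+W^k-W^{k+1}.
\]
At the saddle point, $\nabla f_m(x_m')=B^T\lambda'$. So \eqref{lip} and \eqref{g} give the first inequality in
\[
2\rho^k\ge\mu\|\lambda^k-s^k-\lambda'\|^2\ge\mu\big(\Lambda^{k+1}-(1-\gamma)\Lambda^k\big).
\]
The second is the convexity of $\|\cdot-\lambda'\|^2$ at $\lambda^{k+1}=(1-\gamma)\lambda^k+\gamma(\lambda^k-s^k)$. Insert both estimates into \eqref{basic} and divide by $\beta_k^2$:
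\[
\frac2{\beta_k}\Delta(\widetilde x^k)\le E^k-W^{k+1}-\Big(\frac1{\beta_k^2}+\frac\mu{\beta_k}\Big)\Lambda^{k+1}-(1-\gamma)\|e^k\|^2.
\]
By \eqref{growth}, the right side is at most $E^k-E^{k+1}$.
\end{proof}

\begin{rem}
If $A_m$ has full row rank, then $\mu>0$, and the choice $1/\beta_k=r^k=\mu(\gamma k+2)/4$ gives the rate $O(1/K^2)$. Indeed, \eqref{growth} can be written as
\[
(r^{k+1}-r^k)(r^{k+1}+r^k+\mu)\le\gamma\mu\,r^{k+1}.
\]
The first factor on the left is $\gamma\mu/4$, and the second is at most $4r^{k+1}$.
\end{rem}

\section{Conclusions}
The main theorem of \cite{ZXL} reduces to the descent inequality \eqref{descent} after one expansion. For the proximal ALM, ADMM, the linearized ADMM and the multi-block method, that inequality follows directly from a single subgradient estimate. In the strongly convex cases, the variation of the penalty parameter enters only through \eqref{absorb}, while the admissible ranges of $\gamma$ and $\tau$ come from quadratic inequalities that do not involve it. Keeping these two matters apart shortens the proofs and removes the extra conditions on the penalty parameters.

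\end{document}
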